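# Learning Functions of Many Halfspaces with a Margin: The Exponent 1/(4ρ²)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning an unknown Boolean function of $t$ halfspaces, each of which has margin $\rho\le 1/2$ on the unit-length examples. For fixed $\rho$ we give an algorithm whose running time grows with $t$ as $t^{1/(4\rho^2)+o(1)}$, in place of the $t^{O(t^2)}$ of Klivans and Servedio. This exponent is optimal among all learning algorithms when it is an integer, and is always within 1 of optimal. We also show that for $\rho\le1/4$ and $t\ge 1/\rho^2$ the worst-case polynomial threshold degree of these concepts is $\Theta(\rho^{-2}\log(1+\rho\sqrt t))$.

## 1 Introduction

A halfspace with margin $\rho$ can be learned with $O(1/\rho^2)$ Perceptron updates in any dimension. Klivans and Servedio [17] asked how much of this efficiency survives when several halfspaces are combined. For an intersection of $t$ halfspaces they gave two bounds, one suited to small $t$ and one to large $t$. For an arbitrary Boolean function of $t$ halfspaces they gave only a bound of the first kind, $n(t/\rho)^{O(t^2\log 1/\rho)}$ ([17], Theorem 9).

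One might expect that there is no bound of the second kind, since the unknown combining function has a truth table of size $2^t$. The class includes every network, of any depth and size, whose first layer consists of $t$ threshold gates with margin $\rho$.

**Our results: the dependence on the number of halfspaces.** We show that for fixed $\rho$ the complexity is polynomial in $t$, and we locate the exponent. Throughout, examples are unit vectors at distance at least $\rho\le 1/2$ from *each* of the $t$ hyperplanes. Table 1 lists the bounds.

| | Time, [17] | Time, this paper | Examples needed by any learner |
|---|---|---|---|
| $\rho$ fixed, $t\to\infty$ | $n\,t^{O(t^2)}$ | $n\,t^{1/(4\rho^2)+o(1)}$ | $\Omega\big(t^{\lfloor 1/(4\rho^2)\rfloor}\big)$ |
| $t\ge1/\rho^2$ | $n\,(t/\rho)^{O(t^2\log 1/\rho)}$ | $n\,(1+\rho\sqrt t)^{O(1/\rho^2)}$ | $\Omega\big((1+\rho\sqrt t)^{1/(4\rho^2)}\big)$ |

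**Table 1.** Learning $f(h_1,\dots,h_t)$ over $\mathbf R^n$ with small constant error and failure probability, where $f$ is unknown and every $h_i$ has margin $\rho\le1/2$. The lower bounds hold for $n\ge t$.

For example, at margin $1/4$ every learner needs $\Omega(t^4)$ examples in the worst case, and our algorithm runs in time $n\,t^{4+o(1)}$. This is about the time needed to read those examples.

The second row is achieved by the kernel Perceptron with the standard polynomial kernel and no random projection. It rests on a polynomial threshold function (PTF) of degree $O(\rho^{-2}\log(1+\rho\sqrt t))$. This degree is optimal up to an absolute constant whenever $\rho\le 1/4$ and $t\ge1/\rho^2$. For a constant number of halfspaces and a small margin, the bounds of [17] remain better than ours.

**Our Approach.** The algorithm for the first row appears in Figure 1. The first two ideas below enter its analysis, and the third gives the second row.

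> **Algorithm B**$(EX(c,\mathcal D))$**:**
>
> 1. For $l=1,\dots,L$, draw $r$ groups of $q$ standard Gaussian vectors in $\mathbf R^n$. Let $H_l(x)\in[q]^r$ record, for each group, which vector has the largest inner product with $x$.
> 2. Let $\phi(x)\in\{0,1\}^{[L]\times[q]^r}$ have its ones in the $L$ positions $(l,H_l(x))$.
> 3. Run Perceptron on fresh examples $(\phi(x),c(x))$ until its weight vector $W$ is unchanged for $m_0$ consecutive examples.
> 4. Output $x\mapsto\mathrm{sign}(W\cdot\phi(x))$.

**Fig. 1.** The parameters $q,r$ are set in Section 3, and $L,m_0$ in Section 6.

*Random Projection and Hashing:* Step 1 is a random projection followed by rounding. With $q^r$ buckets, the bucket of $x$ determines an estimate of $x$ whose error in any fixed direction has variance at most about $1/(2r\ln q)$. If the error is below $\rho$ in all $t$ normal directions, then the bucket determines the label. This requirement leads to $t^{1/\rho^2+o(1)}$ buckets, the fourth power of what we want.

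*Short Certificates:* We show that errors of almost $2\rho$ can be tolerated, even though the estimate may then lie on the wrong side of many hyperplanes. The sign patterns can be ordered so that each is the earliest one consistent with a set of at most $2/\rho^2$ of its own signs. Only these few signs must be read reliably. The decoder built on this fact is used only in the analysis.

*Polynomial Threshold Functions:* We average the target against a Gaussian weighted by the square of a low-degree polynomial. The weight keeps the perturbation, with good probability, inside $t$ slabs at once. A convexity argument bounds the degree required for $t$ slabs by $t$ times a one-dimensional quantity, whatever the angles between them.

**Comparison with Previous Work.** Most work on several halfspaces with a margin concerns intersections. This includes the algorithms of Arriaga and Vempala [4], Gottlieb et al. [15] and Patel and Vempala [22], the $\mathrm{poly}(n,t^{1/\rho})$ algorithm of Goel and Klivans [14], and the hardness results of Tiegel [24].

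For arbitrary combining functions, Alman, Patel and Servedio [1] use random Gaussian caps to obtain time $2^{\sqrt n(\log n)^{O(t)}}$ without a margin. Daniely, Mehalel and Mossel [8] consider the same margin condition as we do, and bound the optimal number of mistakes in terms of a packing number that depends on the dimension. The smoothed learners of [7, 18] have exponents that grow with the intrinsic dimension, which here can be $t$.

We have not seen a bound polynomial in $t$ stated for this class. A coarse bound $t^{O(1/\rho^2)}$ can, however, be assembled from Gaussian smoothing or from known inner product sketches (see [2]). Our contribution is to obtain the sharp forms: the constant $1/4$ in the exponent, and the factor $\log(1+\rho\sqrt t)$ in the degree.

Several of our tools have precedents. The hash is a known locality-sensitive hash [11], and our lower bound for hashing follows the hypercontractive method of [21, 3]. The certificates are preference-based teaching sets [13], which we construct by a core-set argument in the style of [5]. Squares of functions with small Dirichlet energy serve as smoothing kernels in [25, 9]. For $t\le1/\rho^2$ our degree is $O(\sqrt t/\rho)$, a rate that appears with extra logarithms in the quantum estimation algorithm of [16].

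## 2 Preliminaries

### 2.1 Concepts and Margins

Examples lie on the unit sphere $S^{n-1}$. For $i\in[t]$ let $\ell_i(x)=w_i\cdot x-\theta_i$ with $\|w_i\|=1$, and let $h_i=\mathrm{sign}(\ell_i)$, where $\mathrm{sign}(0)=1$. The *pattern* of $x$ is $h(x)=(h_1(x),\dots,h_t(x))$.

**Definition 1.** *A function $c=f(h_1,\dots,h_t)$, with $f:\{-1,1\}^t\to\{-1,1\}$, is a* $(t,\rho)$-concept *on $X\subseteq S^{n-1}$ if $|\ell_i(x)|\ge\rho$ for all $i\in[t]$ and $x\in X$.*

This is the condition used in the proofs of [17]; a weaker one is discussed in Section 7. Data in the unit ball can be lifted to the sphere without changing any $\ell_i(x)$. We keep the thresholds $\theta_i$, because removing them would change $\rho$ by a constant factor.

The learner knows $t$ and $\rho$. It receives examples $(x,c(x))$ from an oracle $EX(c,\mathcal D)$, where $\mathcal D$ is an arbitrary distribution on $X$, and must reach error $\epsilon$ with probability $1-\delta$. Arithmetic operations and Gaussian samples have unit cost. We assume $t\ge2$ and $0<\rho\le1/2$, and write
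$$\kappa=\frac1{4\rho^2},\qquad \Delta=\frac{\ln(1+\rho\sqrt t)}{\rho^2}.$$

### 2.2 Polynomial Threshold Functions and the Perceptron Algorithm

A polynomial $p$ is a *PTF for $c$ on $X$* if $\mathrm{sign}(p)=c$ on $X$. Using multi-indices, let $\phi_j(x)=(\sqrt{j!/\alpha!}\,x^\alpha)_{|\alpha|=j}$, so that $\phi_j(x)\cdot\phi_j(y)=(x\cdot y)^j$. The kernel $(1+x\cdot y)^d$ then has the feature map $\big(\binom dj^{1/2}\phi_j(x)\big)_{0\le j\le d}$.

Given a feature map $\phi$, Perceptron starts at $W=0$ and adds $c(x)\phi(x)$ to $W$ whenever $c(x)\,W\cdot\phi(x)\le0$.

**Theorem 1.** [19] *Suppose that for some $W^*$ and $\gamma>0$, every example in a sequence satisfies $\|\phi(x)\|\le R$ and $c(x)\,W^*\cdot\phi(x)\ge\gamma$. Then Perceptron makes at most $R^2\|W^*\|^2/\gamma^2$ updates.*

We use a standard conversion to the PAC model. Given $M$, put
$$m_0=\lceil\epsilon^{-1}\ln(2(M+1)/\delta)\rceil,\qquad m=(M+1)m_0. \tag{1}$$
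Output the first hypothesis that survives $m_0$ consecutive examples, and give up at update number $M+1$. This uses at most $m$ examples. The probability of outputting a hypothesis with error above $\epsilon$ is at most $(M+1)(1-\epsilon)^{m_0}\le\delta/2$.

### 2.3 Gaussian Space

We write $g$ for a standard Gaussian vector and use the following facts.

- **(G1)** [6] If $Y$ is the maximum of $q$ independent standard normals and $\mu_q=\mathbf EY$, then $\mathbf Ee^{\lambda(Y-\mu_q)}\le e^{\lambda^2/2}$ for all real $\lambda$. Also $\mu_q^2/(2\ln q)\to1$ as $q\to\infty$.
- **(G2)** [20] The normalized Hermite polynomials $He_\alpha/\sqrt{\alpha!}$ form an orthonormal basis, and we write $\hat F_\alpha$ for the coefficients of $F$. We have $He_\eta(g+y)=\sum_{\beta\le\eta}\binom\eta\beta y^{\eta-\beta}He_\beta(g)$. For Lipschitz $F$ we have $\mathbf E\|\nabla F\|^2=\sum_\alpha|\alpha|\hat F_\alpha^2$.
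- **(G3)** [20] A polynomial $P$ of degree $D$ satisfies $\mathbf EP^4\le9^D(\mathbf EP^2)^2$.
- **(G4)** [23] A marginal of a log-concave function is log-concave.

## 3 Random Projections and Hashing

In this section $X$ is the set of all unit vectors at distance at least $\rho$ from every hyperplane, and $\Sigma=h(X)$. We may assume that $X$ is nonempty.

**Definition 2.** *A* $(t,\rho)$-hash *with $B$ buckets is a random map $H:S^{n-1}\to[B]$, chosen without knowledge of the halfspaces, with the following property. For every $t$ halfspaces there is a map $\pi:[B]\to\{-1,1\}^t$, which may depend on the halfspaces and on the randomness of $H$, such that $\Pr[\pi(H(x))=h(x)]\ge3/4$ for each $x\in X$.*

### 3.1 Decoding from Short Certificates

**Lemma 1.** *There are a function $\Phi:\Sigma\to\mathbf R$ and sets $T_\sigma\subseteq[t]$ of size at most $2/\rho^2$ with the following property. If $\sigma,\sigma'\in\Sigma$ are distinct and agree on $T_\sigma$, then $\Phi(\sigma')>\Phi(\sigma)$.*

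*Proof.* For $\sigma\in\Sigma$ and $T\subseteq[t]$, let $u(\sigma,T)$ be the point of least norm in
$$\{u\in\mathbf R^n:\sigma_i\ell_i(u)\ge\rho\text{ for all }i\in T\}.$$
This closed convex set contains a point of $X$, so $\|u(\sigma,T)\|\le1$. Write $u=u(\sigma,T)$ and $u'=u(\sigma,T\cup\{i\})$. Since $u$ has least norm in a convex set containing $u'$, we have $\|u'\|^2\ge\|u\|^2+\|u'-u\|^2$. Since $\sigma_i\ell_i(u')\ge\rho$ and $\ell_i$ is 1-Lipschitz,
$$\sigma_i\ell_i(u)\le0\quad\Longrightarrow\quad\|u'\|^2\ge\|u\|^2+\rho^2. \tag{2}$$

Define
$$\Phi(\sigma)=\max_{T\subseteq[t]}\Big(\|u(\sigma,T)\|^2-\frac{\rho^2}{2}|T|\Big),$$
and let $T_\sigma$ attain the maximum. The empty set shows that $\Phi(\sigma)\ge0$, so $|T_\sigma|\le2/\rho^2$. By (2) and maximality, the point $u=u(\sigma,T_\sigma)$ satisfies $\sigma_i\ell_i(u)>0$ for every $i\in[t]$.

Now let $\sigma'\ne\sigma$ agree with $\sigma$ on $T_\sigma$. Then $u(\sigma',T_\sigma)=u$. For an index $i$ with $\sigma_i'=-\sigma_i$ we have $\sigma'_i\ell_i(u)<0$. Applying (2) to $\sigma'$ gives $\Phi(\sigma')\ge\Phi(\sigma)+\rho^2/2$. □

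**Lemma 2.** *Let $a,b>0$ with $a+b\le2\rho$. There is a map $\mathrm{Dec}:\mathbf R^n\to\Sigma$ such that $\mathrm{Dec}(y)=h(x)$ whenever $x\in X$ and*
$$|w_i\cdot(y-x)|<a\ \text{ for all } i\in[t],\qquad |w_i\cdot(y-x)|<b\ \text{ for all } i\in T_{h(x)}.$$

*Proof.* Call $\sigma'\in\Sigma$ *plausible* for $y$ if $\sigma'_i\ell_i(y)>\rho-a$ for all $i$. Let $\mathrm{Dec}(y)$ be a plausible pattern with least $\Phi$. Break ties by a fixed order, and use a fixed default if no pattern is plausible.

Let $\sigma=h(x)$. The first hypothesis makes $\sigma$ plausible. If $\sigma'_i=-\sigma_i$ for some $i\in T_\sigma$, the second gives $\sigma'_i\ell_i(y)<b-\rho\le\rho-a$, so $\sigma'$ is not plausible. Hence every other plausible pattern agrees with $\sigma$ on $T_\sigma$, and has larger $\Phi$ by Lemma 1. □

### 3.2 The Hash

Let $g_{j,k}$, for $j\in[r]$ and $k\in[q]$, be independent standard Gaussian vectors, with $q\ge2$. Define $H(x)\in[q]^r$ by $H(x)_j=\arg\max_k g_{j,k}\cdot x$. To a bucket $v\in[q]^r$ we associate the point
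$$y_v=\frac1{r\mu_q}\sum_{j=1}^r g_{j,v_j}.$$

**Lemma 3.** *For unit vectors $x,w$ and $a>0$,*
$$\Pr\big[|w\cdot(y_{H(x)}-x)|\ge a\big]\le2e^{-a^2r\mu_q^2/2}.$$

*Proof.* The winner of a group depends only on the components along $x$. The winning vector of group $j$ is therefore $Y_jx+z_j$, where $Y_j$ is a maximum of $q$ standard normals and $z_j$ is an independent standard Gaussian vector in $x^\perp$. Put $Z_j=(w\cdot x)(Y_j-\mu_q)+w\cdot z_j$. By (G1),
$$\mathbf Ee^{\lambda Z_j}\le e^{\lambda^2(w\cdot x)^2/2}\,e^{\lambda^2(1-(w\cdot x)^2)/2}=e^{\lambda^2/2}.$$
The $Z_j$ are independent and $w\cdot(y_{H(x)}-x)=\sum_jZ_j/(r\mu_q)$. The Chernoff bound completes the proof. □

We now set
$$\Lambda=\kappa\Big(\sqrt{\ln (16t)}+\sqrt{\ln(32/\rho^2)}\Big)^2,\qquad q=\lceil\ln t\rceil+1,\qquad r=\lceil2\Lambda/\mu_q^2\rceil. \tag{3}$$

**Theorem 2.** *With these parameters $H$ is a $(t,\rho)$-hash with $B=q^r$ buckets, and it can be evaluated in time $O(n\Lambda^2)$. If $t\to\infty$ and $1/\rho=t^{o(1)}$, then $B\le t^{(1+o(1))\kappa}$.*

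*Proof.* Let
$$a=\sqrt{\frac{2\ln(16t)}{r\mu_q^2}},\qquad b=\sqrt{\frac{2\ln(32/\rho^2)}{r\mu_q^2}}.$$
Since $r\mu_q^2\ge2\Lambda$, we have $a+b\le2\rho$. Put $\pi(v)=\mathrm{Dec}(y_v)$ and fix $x\in X$. The set $T_{h(x)}$ does not depend on $H$. By Lemma 3, the hypotheses of Lemma 2 therefore fail for $y=y_{H(x)}$ with probability at most
$$t\cdot\frac2{16t}+\frac2{\rho^2}\cdot\frac{2\rho^2}{32}=\frac14.$$

Evaluating $H$ takes $rq$ inner products, and $rq=O(\Lambda^2)$ because $\Lambda\ge\ln t$. Finally, (G1) gives
$$\ln B\le\frac{2\ln q}{\mu_q^2}\Lambda+\ln q=(1+o(1))\Lambda,$$
and $\Lambda=(1+o(1))\kappa\ln t$ when $1/\rho=t^{o(1)}$. □

## 4 Polynomial Threshold Functions for Functions of Halfspaces with a Margin

The construction in this section applies to all $t$ and $\rho$. For $s>0$ let
$$K=\{g\in\mathbf R^n:|w_i\cdot g|<s\text{ for all }i\}.$$
Adding $\rho g/s$ to an example leaves its label unchanged when $g\in K$. To make a plain Gaussian land in $K$ with good probability, one needs $s$ of order $\sqrt{\log t}$ in general. A polynomial weight allows us to use a smaller $s$.

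### 4.1 A Polynomial Concentrated on an Intersection of Slabs

Fix an integer $k\ge1$. Define
$$\chi(z)=\big(1-(z/s)^{2k}\big)^3\ \text{ for }|z|<s,\qquad \chi(z)=0\ \text{ otherwise}.$$
This function is twice continuously differentiable. On $(-s,s)$ put $v=-\ln\chi$. For a standard normal $z$ define
$$\lambda(s,k)=\frac{\mathbf E[\chi(z)^2v''(z)]}{2\,\mathbf E[\chi(z)^2]}.$$
Here and below, products containing a vanishing factor $\chi$ are read as zero. The following estimates are verified in Appendix A.

**Fact 1.** *The function $v$ is even and convex, and $v''$ is nondecreasing in $|z|$. Moreover $\lambda(s,1)\le135/s^2$ for all $s>0$, and $\lambda(\sqrt{8k},k)\le24\cdot4^{-k}$ for all $k\ge1$.*

**Lemma 4.** *For any unit vectors $w_1,\dots,w_t$, the function $\psi(g)=\prod_i\chi(w_i\cdot g)$ satisfies*
$$\mathbf E\|\nabla\psi\|^2\le t\,\lambda(s,k)\,\mathbf E\psi^2.$$

*Proof.* The function $\psi$ has bounded continuous derivatives up to order two. Gaussian integration by parts gives
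$$\mathbf E\|\nabla\psi\|^2=\mathbf E\Big[\psi\,g\cdot\nabla\psi-\psi\sum_j\partial_j^2\psi\Big].$$
Outside $K$ both $\psi$ and $\nabla\psi$ vanish. On $K$ we have $\psi=\exp(-\sum_iv(w_i\cdot g))$, so
$$\psi\,g\cdot\nabla\psi=-\psi^2\sum_i(w_i\cdot g)\,v'(w_i\cdot g)\le0$$
and
$$-\psi\sum_j\partial_j^2\psi=\psi^2\sum_iv''(w_i\cdot g)-\|\nabla\psi\|^2.$$
It follows that
$$2\,\mathbf E\|\nabla\psi\|^2\le\sum_i\mathbf E\big[\psi^2v''(w_i\cdot g)\big]. \tag{4}$$

Fix $i$ and let $R(z)=\mathbf E[\prod_{j\ne i}\chi(w_j\cdot g)^2\mid w_i\cdot g=z]$. This function is even, and it is log-concave by (G4). It is therefore nonincreasing in $|z|$, whereas $v''$ is nondecreasing in $|z|$. Apply Chebyshev's association inequality under the probability density proportional to $\chi(z)^2e^{-z^2/2}$. This gives
$$\mathbf E[\psi^2v''(w_i\cdot g)]=\mathbf E[\chi^2v''R]\le\frac{\mathbf E[\chi^2v'']}{\mathbf E[\chi^2]}\,\mathbf E[\chi^2R]=2\lambda(s,k)\,\mathbf E\psi^2.$$
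Substituting in (4) proves the lemma. □

**Lemma 5.** *For every integer $D\ge8t\lambda(s,k)$ there is a polynomial $Q\ge0$ of degree at most $2D$ with*
$$\mathbf EQ\ge7/8,\qquad\mathbf E[Q\,1_{g\notin K}]\le1/8,\qquad\mathbf EQ^2\le9^D.$$

*Proof.* Rescale $\psi$ so that $\mathbf E\psi^2=1$, and let $P$ be the part of its Hermite expansion of degree at most $D$. By (G2) and Lemma 4,
$$\mathbf E(\psi-P)^2\le\frac{t\lambda(s,k)}{D+1}\le\frac18.$$
Hence $7/8\le\mathbf EP^2\le1$. Take $Q=P^2$. The second claim holds because $\psi$ vanishes outside $K$, and the third follows from (G3). □

### 4.2 The Construction

**Theorem 3.** *There is an integer $d=O(\Delta)$, depending only on $t$ and $\rho$, with the following property. For every $(t,\rho)$-concept $c$ on $X\subseteq S^{n-1}$ there is a polynomial $p(x)=\sum_{j=0}^dU_j\cdot\phi_j(x)$ such that*
$$c(x)p(x)\ge\tfrac12\ \text{ for all }x\in X,\qquad\sum_j\|U_j\|^2\le4^{d-2}.$$

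*Proof.* We first choose $s,k,D$ as in Lemma 5, using Fact 1. Write $\tau=s/\rho$.

- If $t\rho^2\le1$, take $k=1$, $s^2=\rho\sqrt t$ and $D=\lceil1080\sqrt t/\rho\rceil$. Then $\tau^2=\sqrt t/\rho$.
- If $t\rho^2>1$, take $k=\lceil\log_4(t\rho^2)\rceil$, $s^2=8k$ and $D=\lceil192/\rho^2\rceil$. Then $\tau^2=8k/\rho^2$.

In both cases $d=3D+\lceil6\tau^2\rceil+3$ is $O(\Delta)$. Define
$$F(x)=\mathbf E[c(x+g/\tau)\,Q(g)].$$
For $x\in X$ and $g\in K$ we have $c(x+g/\tau)=c(x)$. Consequently
$$c(x)F(x)\ge\mathbf EQ-2\,\mathbf E[Q\,1_{g\notin K}]\ge5/8\qquad(x\in X). \tag{5}$$

Next we expand $F$ as a power series. Let $G(y)=c(y/\tau)$, so that $\mathbf EG^2=1$ and
$$F(x)=\mathbf E[G(g+\tau x)Q(g)]=\mathbf E\big[G(g)\,Q(g-\tau x)\,e^{\tau x\cdot g-\tau^2\|x\|^2/2}\big].$$
The last expression is continuous in $G$ for the Gaussian $L_2$ norm, so we may substitute the Hermite series of $G$ term by term. Doing so in the middle expression and using (G2), we obtain
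$$F(x)=\sum_\alpha\frac{(\tau x)^\alpha}{\sqrt{\alpha!}}A_\alpha,\qquad A_\alpha=\sum_{|\beta|\le2D}\binom{\alpha+\beta}{\beta}^{1/2}\hat Q_\beta\,\hat G_{\alpha+\beta}.$$
The estimates below also hold with all terms replaced by their absolute values, which justifies the rearrangement.

Apply Cauchy–Schwarz to each $A_\alpha$, and use $\sum_{\beta\le\eta}\binom\eta\beta=2^{|\eta|}$. We get
$$\sum_{|\alpha|=j}A_\alpha^2\le9^D\sum_{|\alpha|=j}\ \sum_{|\beta|\le2D}\binom{\alpha+\beta}\beta\hat G_{\alpha+\beta}^2\le9^D\sum_{|\eta|\le j+2D}2^{|\eta|}\hat G_\eta^2\le36^D2^j.$$
Thus $F=\sum_{j\ge0}U_j\cdot\phi_j$, where $U_j=(\tau^jA_\alpha/\sqrt{j!})_{|\alpha|=j}$ satisfies
$$\|U_j\|\le6^D2^{-j}\sqrt{(8\tau^2)^j/j!}\le6^De^{4\tau^2}2^{-j}\le2^{d-3-j}.$$

Let $p$ consist of the terms with $j\le d$. On the sphere $\|\phi_j(x)\|=1$, so $|F(x)-p(x)|\le\sum_{j>d}2^{d-3-j}=1/8$. Together with (5), this gives $c(x)p(x)\ge1/2$ on $X$. Finally, $\sum_j\|U_j\|^2\le\frac43\,4^{d-3}\le4^{d-2}$. □

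## 5 Lower Bounds

### 5.1 Examples and Kernels

A simple set of sparse vectors limits every algorithm. Part (ii) below, a standard orthogonality argument (cf. [12]), shows that for kernels the difficulty remains even when $f$ is a parity.

**Theorem 4.** *Let $k=\lfloor\kappa\rfloor$, $n\ge t>k$ and $N=\binom tk$. There is a set $X\subseteq S^{n-1}$ for which the following hold.*

*(i) For $\epsilon\le1/8$ and $\delta\le1/100$, learning $(t,\rho)$-concepts on $X$ requires $\Omega(N/\epsilon)$ examples.*

*(ii) For every map $\phi$ from $X$ into the unit ball of a Hilbert space, there is a $(t,\rho)$-concept $c$ on $X$, with $f$ a parity, such that $\min_{x\in X}c(x)\,W\cdot\phi(x)\le N^{-1/2}$ for all unit vectors $W$.*

*If $t\ge1/\rho^2$ then $N\ge e^{\Delta/4}$.*

*Proof.* Let $X$ consist of the vectors $1_S/\sqrt k$ for the $k$-element sets $S\subseteq[t]$, and let $\ell_i(x)=x_i-1/(2\sqrt k)$. Each halfspace has margin $1/(2\sqrt k)\ge\rho$, and the $N$ points have distinct patterns. Every labelling of $X$ is therefore a $(t,\rho)$-concept. By [10], learning a class that shatters $N$ points requires at least $(N-1)/(32\epsilon)$ examples for $\epsilon,\delta$ in the stated range. This proves (i).

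For (ii), let $c_A=\prod_{i\in A}h_i$ with $A\subseteq[t]$ uniformly random. Distinct points satisfy $\mathbf E_A[c_A(x)c_A(x')]=0$, so $\mathbf E_A\|\sum_xc_A(x)\phi(x)\|^2\le N$. Hence for some $A$ and every unit $W$ we have $\sum_xc_A(x)\,W\cdot\phi(x)\le\sqrt N$.

If $t\ge1/\rho^2$, then $t/k\ge4t\rho^2\ge(1+\rho\sqrt t)^2$. Since $k\ge\kappa/2$, we obtain $N\ge(t/k)^k\ge e^{\Delta/4}$. □

### 5.2 Degree

The concepts above have PTFs of degree $k$. To force a further logarithmic factor we pack a similar configuration into few dimensions.

**Theorem 5.** *If $\rho\le1/4$ and $t\ge1/\rho^2$, then in a suitable dimension there is a $(t,\rho)$-concept on a finite set $X$ all of whose PTFs have degree at least $\Delta/128$.*

*Proof.* Let $k=\lfloor1/(16\rho^2)\rfloor$ and $b=\lfloor t/k\rfloor$. Then $k\ge1/(32\rho^2)$ and $b\ge8t\rho^2\ge8$. Put $n_0=\lceil16\ln b\rceil\le17\ln b$.

Two random vectors of $\{\pm1/\sqrt{n_0}\}^{n_0}$ have inner product above $1/2$ with probability at most $e^{-n_0/8}\le b^{-2}$. So there are unit vectors $u_1,\dots,u_b\in\mathbf R^{n_0}$ with pairwise inner products at most $1/2$. Let $n=kn_0$ and
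$$X=\big\{(u_{i_1},\dots,u_{i_k})/\sqrt k:\ i_1,\dots,i_k\in[b]\big\}.$$

For $j\in[k]$ and $i\in[b]$ take the halfspace $u_i\cdot x^{(j)}\ge3/(4\sqrt k)$, where $x^{(j)}$ is the $j$-th block of $x$. It holds exactly when $i_j=i$, and it has margin at least $1/(4\sqrt k)\ge\rho$. There are $kb\le t$ such halfspaces, and we repeat one if necessary to reach $t$. They give distinct patterns to the $b^k$ points, so every labelling of $X$ is a $(t,\rho)$-concept.

Suppose all these labellings have PTFs of degree at most $d$. The signs of a vector space of functions cannot shatter more points than its dimension, so $b^k\le\binom{n+d}d$. We also have $\binom{n+d}d(1/36)^d(35/36)^n\le1$. Therefore
$$k\ln b\le d\ln36+\frac n{35}\le4d+\frac{k\ln b}2.$$
This gives $d\ge(k\ln b)/8\ge\Delta/128$, since $b\ge(1+\rho\sqrt t)^2$. □

### 5.3 Hashing

The exponent in Theorem 2 is optimal whether or not $\kappa$ is an integer.

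**Theorem 6.** *Let $\rho<1/2$. If there are $(t,\rho)$-hashes with $B$ buckets in every dimension, then $\ln B\ge\kappa(\ln t-2\sqrt{\ln t})$.*

*Proof.* Fix $\theta\in(2\rho,1)$. Draw $w_1,\dots,w_t$ independently and uniformly from the cube $\{\pm1/\sqrt n\}^n$, and let $\ell_i(x)=w_i\cdot x-\theta/2$. Choose $I\in[t]$ uniformly, and obtain $x$ from $w_I$ by flipping each sign independently with probability $(1-\theta)/2$.

As $n\to\infty$ we have $w_I\cdot x\to\theta$ and $w_i\cdot x\to0$ for $i\ne I$, in probability. So for large $n$, with probability at least $2/3$, the point $x$ has margin $\rho$ and its pattern identifies $I$. We can thus fix the randomness of the hash so that $I$ is recovered from $H(x)$ and $w_1,\dots,w_t$ with probability at least $1/2$.

Let $T_\theta$ be the noise operator on the cube. Given the $w_i$, the probability that $I=i$ and $x$ lies in a bucket $A$ is $T_\theta1_A(w_i)/t$. Let $\xi>0$, $p=1+\xi$ and $p'=1+\theta^2\xi$. The hypercontractive inequality [20] states that $\|T_\theta F\|_p\le\|F\|_{p'}$. Writing $|A|$ for the uniform measure of $A$ in the cube, we get
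$$\frac12\le\frac1t\sum_A\mathbf E\max_iT_\theta1_A(w_i)\le t^{1/p-1}\sum_A\|T_\theta1_A\|_p\le t^{1/p-1}\sum_A|A|^{1/p'}.$$
By concavity the last sum is at most $B^{1-1/p'}\le B^{\theta^2\xi}$. Hence
$$\theta^2\ln B\ge\frac{\ln t}{1+\xi}-\frac{\ln2}\xi\ge\ln t-\xi\ln t-\frac1\xi.$$
Take $\xi=1/\sqrt{\ln t}$ and let $\theta$ decrease to $2\rho$. □

## 6 The Main Results

We now combine the preceding sections, beginning with the case where $t$ is large compared with $1/\rho$.

**Theorem 7.** *Let $t\to\infty$ with $\rho\le1/2$ and $1/\rho=t^{o(1)}$. Algorithm B learns $(t,\rho)$-concepts over $\mathbf R^n$ in time*
$$\frac n\epsilon\cdot t^{(1+o(1))/(4\rho^2)}\cdot\ln^2\frac2{\epsilon\delta}.$$
*For fixed $\rho$, $n\ge t$, $\epsilon\le1/8$ and $\delta\le1/100$, every algorithm needs $\Omega(t^{\lfloor1/(4\rho^2)\rfloor}/\epsilon)$ examples.*

*Proof.* Choose $q,r$ by (3) and let $B=q^r$. Choose $m_0,m$ by (1) with $M=16B$, and let $L=\lceil32\ln(2m/\delta)\rceil$. Let $\pi_l$ be the map that Theorem 2 provides for $H_l$, and define $W^*_{l,v}=f(\pi_l(v))$. Then $\|W^*\|^2=LB$ and $\|\phi(x)\|^2=L$.

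For a fixed $x\in X$, the quantity $c(x)\,W^*\cdot\phi(x)$ is a sum of $L$ independent signs, each with mean at least $1/2$. By Hoeffding's inequality it is below $L/4$ with probability at most $e^{-L/32}\le\delta/(2m)$. The examples are independent of the hashes, so with probability at least $1-\delta/2$ this quantity is at least $L/4$ on all of the first $m$ examples.

In that case Theorem 1 bounds the number of updates by
$$\frac{L\cdot LB}{(L/4)^2}=16B=M,$$
and the algorithm does not give up. By the conversion in Section 2.2, it outputs a hypothesis of error at most $\epsilon$ with probability at least $1-\delta$.

Initialization takes time $O(LB+Ln\Lambda^2)$, and each example takes time $O(Ln\Lambda^2)$. We have $m=O(B\epsilon^{-1}\ln(B/\delta))$ and $L=O(\ln(B/(\epsilon\delta)))$. Factors polynomial in $\Lambda$ and $\ln B$ are $t^{o(\kappa)}$, so Theorem 2 gives the stated running time. The lower bound is Theorem 4(i). □

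In particular, at margin $1/(2\sqrt k)$, for any fixed integer $k\ge1$, the exponent of $t$ in the complexity of learning is exactly $k$.

The second result places no restriction on the relative sizes of $t$ and $1/\rho$.

**Theorem 8.** *For all $t\ge2$ and $\rho\le1/2$ there is $d=O(\Delta)$ such that Perceptron with the kernel $(1+x\cdot y)^d$, run directly on examples of any $(t,\rho)$-concept, makes at most $8^d$ updates. It learns in time*
$$\frac n\epsilon\,(1+\rho\sqrt t)^{O(1/\rho^2)}\ln\frac2\delta.$$
*If $t\ge1/\rho^2$, $n\ge t$, $\epsilon\le1/8$ and $\delta\le1/100$, then every algorithm needs $\Omega((1+\rho\sqrt t)^{1/(4\rho^2)}/\epsilon)$ examples.*

*Proof.* In the feature space of the kernel, the polynomial of Theorem 3 has weight vector $W^*=\big(\binom dj^{-1/2}U_j\big)_{j\le d}$. Thus $\|W^*\|^2\le4^{d-2}$, while every example has squared norm $2^d$. Theorem 1 with $\gamma=1/2$ gives at most $8^d$ updates. Each prediction then takes at most $8^d$ kernel evaluations, and (1) gives the running time. The lower bound is Theorem 4. □

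Finally, Theorems 3 and 5 determine the degree, and Theorems 2 and 6 determine the number of buckets.

**Theorem 9.** *Take the worst case over all dimensions.*

*(i) For $\rho\le1/4$ and $t\ge1/\rho^2$, the largest PTF degree required by a $(t,\rho)$-concept is $\Theta(\rho^{-2}\log(1+\rho\sqrt t))$, with absolute constants.*

*(ii) For every fixed $\rho<1/2$, the least number of buckets in a $(t,\rho)$-hash is $t^{1/(4\rho^2)+o(1)}$.*

## 7 Discussion

**Must Every Halfspace Have a Margin?** Definition 1 of [17], read literally, asks only that the concept as a whole be constant near each example. Under that condition no bound polynomial in $t$ is possible.

To see this, take $h_i=\mathrm{sign}(x_i)$ on $\mathbf R^t$. By the Gilbert–Varshamov bound there is a code $C\subseteq\{-1,1\}^t$ with $2^{\Omega(t)}$ words and minimum distance above $t/8$. Label the codewords arbitrarily, and let $f$ return the label of a nearest codeword. Moving a point of $C/\sqrt t$ by at most $1/4$ changes at most $t/16$ signs, so the concept is constant on these balls. The resulting class shatters $2^{\Omega(t)}$ points.

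**The Role of Random Projection.** It is suggested in [17] that projection is what frees the kernel Perceptron from a dependence on $n$. Theorem 8 has a dimension-free mistake bound without it, because we measure the polynomial in the rotation-invariant norm of the kernel. In Algorithm B, projection serves to make the features sparse, which keeps the time per example small.

**Few Halfspaces.** For $t\le1/\rho^2$, parity on $\{\pm1/\sqrt t\}^t$ requires degree $t$. The rational construction in Theorem 5 of [17] comes close to this if each sign is approximated with error $1/(2t)$ in place of $2^{-3t}$.

Indeed, suppose $y_i\in h_i(x)\cdot[1,1+1/(2t)]$, and consider $\sum_\sigma f(\sigma)\prod_i(1+\sigma_iy_i)/2$. The true pattern has weight at least 1, while the absolute weights sum to at most $e^{1/2}<2$. So the sign is correct, and clearing denominators gives degree $O(t\log t\log(1/\rho))$. We leave the exact logarithmic factors in this range open.

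**Future Work.** When $\kappa$ is not an integer, Theorem 7 leaves a gap between $\lfloor\kappa\rfloor$ and $\kappa$. Theorem 6 shows that a better hash in the sense of Definition 2 cannot close it, though a hash that depends on the data might. Our results do not address the question from [17] of whether an intersection of two halfspaces can be learned in time polynomial in $1/\rho$.

## A Proof of Fact 1

Write $u=(z/s)^{2k}$, so that $v=-3\ln(1-u)$ on $(-s,s)$. Then
$$v''=\frac{3u''}{1-u}+\frac{3(u')^2}{(1-u)^2},$$
which is even, nonnegative and nondecreasing in $|z|$. On this interval both $u''$ and $(u')^2$ are at most $4k^2s^{-2}(z/s)^{2k-2}$. Since $\chi^2=(1-u)^6$, we obtain
$$\chi^2v''\le24k^2s^{-2}(z/s)^{2k-2}. \tag{6}$$

For $k=1$, (6) gives $\mathbf E[\chi^2v'']\le24s^{-2}\Pr[|z|<s]$. Also
$$\mathbf E\chi^2\ge(3/4)^6\Pr[|z|<s/2]\ge\tfrac12(3/4)^6\Pr[|z|<s].$$
Thus $\lambda(s,1)\le24(4/3)^6/s^2\le135/s^2$.

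Now let $s^2=8k$. The arithmetic–geometric mean inequality gives $\mathbf Ez^{2j}=1\cdot3\cdots(2j-1)\le j^j$, so $\mathbf E(z/s)^{2j}\le8^{-j}$ for $0\le j\le k$. By (6), $\mathbf E[\chi^2v'']\le24k\,8^{-k}$. The inequality $\chi^2\ge1-6u$ holds on all of $\mathbf R$, so $\mathbf E\chi^2\ge1-6/8=1/4$. Therefore $\lambda(s,k)\le48k\,8^{-k}\le24\cdot4^{-k}$. □
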